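# Mixed values for differential games with unordered exit costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players steer separate states, and the game stops when one of them leaves his own domain. The minimizer then pays $\psi_X$, $\psi_Y$ or $\psi_{XY}$, according to whether he, his opponent, or both have left. We ask whether randomized strategies with inertia give this game a value at every initial state, as randomization does for stopping games.

Consider $C^2$ domains, Lipschitz dynamics controllable on the boundary, and running costs that separate the controls. Then the upper and lower mixed values differ by at most $\sup(\psi_Y-\psi_X)^+$. If both domains have dimension at least two, this number is the exact supremum of the gap over dynamics, running costs and initial states. So in those dimensions a mixed value always exists if and only if $\psi_Y\le\psi_X$ where both are defined.

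In contrast, suppose that both players move on finite networks with speed at most one, and that the running cost depends only on their positions. Then a mixed value exists at every initial state, for arbitrary bounded continuous costs.

## 1 Introduction

Bagagiolo, Maggistro and Zoppello [2] study differential games that end when a player leaves his own domain, as a step towards games with thermostatic switching [3]. They obtain continuous values, characterized by an Isaacs equation, when the three exit costs are ordered. Their ordering says that each player would rather see the other one leave. It excludes races, in which each wants to leave first, and it is noted in [2] that the values may then be discontinuous.

For stopping games, order conditions can be removed by randomization. After work of Touzi–Vieille [16], Laraki–Solan [11] proved that zero-sum stopping games with bounded right-continuous payoffs have a mixed value, whatever the order of the payoffs. In an exit game a player must travel before he can stop, and his opponent sees him travelling. We ask whether the same conclusion holds.

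The dynamics and the cost are

$$X'=f(X,\alpha),\quad X(0)=x\in\overline\Omega_X\subseteq\mathbb R^n,\qquad Y'=g(Y,\beta),\quad Y(0)=y\in\overline\Omega_Y\subseteq\mathbb R^m,$$

$$J=\int_0^\tau e^{-\lambda t}\ell(X,Y,\alpha,\beta)\,dt+e^{-\lambda\tau}\psi(X(\tau),Y(\tau)).\tag{1}$$

Here $\tau_X=\inf\{t\ge0:X(t)\notin\overline\Omega_X\}$, the time $\tau_Y$ is defined likewise, and $\tau=\min\{\tau_X,\tau_Y\}$. The function $\psi$ is $\psi_X$ if $\tau_X<\tau_Y$, is $\psi_Y$ if $\tau_Y<\tau_X$, and is $\psi_{XY}$ in case of a tie. The last term is zero if $\tau=\infty$. Player $X$ minimizes and player $Y$ maximizes. The hypothesis of [2] is

$$\psi_Y\le\psi_{XY}\le\psi_X\quad\text{on }\partial\Omega_X\times\partial\Omega_Y.\tag{2}$$

We drop it, and put

$$G=\sup_{\partial\Omega_X\times\partial\Omega_Y}(\psi_Y-\psi_X)^+ .$$

Our answer has three parts, of which the last two are the main ones:

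a) the gap between the mixed values is at most $G$;

b) if $n,m\ge2$, this bound is optimal for every choice of domains and exit costs;

c) for unit-speed motion on networks, with a running cost depending only on the positions, there is no gap.

*Point a): Sections 3, 4 and 8.* We assume $C^2$ boundaries, controllability on them, and a running cost that separates the controls, as in [2] and Bettiol–Cardaliaguet–Quincampoix [5]. When $G=0$ we obtain a continuous mixed value which does not depend on $\psi_{XY}$. The proof imitates an auxiliary game with a small delay, in the manner of Varaiya–Lin [17], and uses a variant of Soner's constrained controls [15].

*Point b): Section 5.* In the same class of games, we construct examples in which each player must copy one coordinate of his opponent. Any given mixed strategy is then beaten by a reply that reacts faster. It follows that, for $n,m\ge2$, condition (2) is necessary and sufficient for all games in the class to have a pure value. The condition $G=0$ plays the same role for the mixed value.

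Static games without a mixed value go back to Sion–Wolfe [13]. Bettiol–Quincampoix–Vinter [6] show that a differential game with a state constraint can lack a pure value. We know of no earlier counterexample for exit games in mixed strategies.

*Point c): Sections 6 and 7.* Here no relation between the exit costs is assumed. The key fact is that a player who is content to wait can shadow his opponent through a Lipschitz map. This forces the opponent to run along an edge, which requires no reaction.

When the players are level in a race, their choice of edges is a matrix game, in the spirit of Isaacs' instantaneous mixed strategies [9]. Some of its entries are not determined, since they may depend on who reacts first. We show that these entries do not affect its value, and conclude with a finite stochastic game [12].

The results do not decide whether a gap can occur when $G>0$ and exactly one player is one-dimensional. Point c) does not cover direction-dependent speeds or control-dependent running costs.

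## 2 The problem

In Euclidean domains we use the following hypotheses.

**(H)** The open sets $\Omega_X,\Omega_Y$ have nonempty $C^2$ boundaries. The control sets $A,B$ are compact subsets of Euclidean spaces, and $\lambda>0$. The running cost is

$$\ell(x,y,a,b)=\ell_1(x,y,a)+\ell_2(x,y,b).$$

The functions $f,g,\ell_1,\ell_2$ are bounded, continuous, and Lipschitz in the states uniformly in the controls. The exit costs $\psi_X,\psi_Y,\psi_{XY}$ are bounded and continuous on $\partial\Omega_X\times\overline\Omega_Y$, $\overline\Omega_X\times\partial\Omega_Y$ and $\partial\Omega_X\times\partial\Omega_Y$, respectively.

Costs may have either sign. The sets $\mathcal A,\mathcal B$ of measurable controls, modulo null sets, carry the topology of $L^1_{\rm loc}$.

On networks the hypotheses are as follows.

**(N)** Each of $\overline\Omega_X,\overline\Omega_Y$ is a connected metric graph with a finite, nonzero number of edges, which are segments or half-lines. The path distance is denoted by $d$. The sets $\partial\Omega_X,\partial\Omega_Y$ consist of distinguished vertices, called *exits*. At each exit an additional half-line, representing the outside, is attached. The sets $\mathcal A,\mathcal B$ consist of the 1-Lipschitz paths from $x$ and from $y$ in the enlarged graphs, with locally uniform convergence. The cost is (1), with $\lambda>0$ and $\ell=\ell(x,y)$. All four cost functions are bounded and continuous.

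A positive continuous speed bound depending on the position is absorbed by measuring length in travel time. Thus (N) includes two intervals with dynamics of the form $X'=s_X(X)a$, $Y'=s_Y(Y)b$, where $|a|,|b|\le1$.

**Definition 1.** A *pure strategy* for $X$ is a Borel map $\gamma:\mathcal B\to\mathcal A$ with the following *inertia* property. For every $\beta$ and $t\ge0$ there is $\eta>0$ such that

$$\beta'=\beta\text{ on }[0,t]\quad\Longrightarrow\quad\gamma[\beta']=\gamma[\beta]\text{ on }[0,t+\eta].$$

A *mixed strategy* is a Borel map $(\omega,\beta)\mapsto\gamma_\omega[\beta]$ in which every $\gamma_\omega$ is a pure strategy, with $\omega$ uniform on $[0,1]$. Strategies $\xi$ for $Y$ are defined symmetrically, and the players randomize independently.

The idea of inertia is taken from Bergin–MacLeod [4], and the form of randomization from Aumann [1]. The class contains the Borel strategies with a fixed delay (see [7, 8]). It also allows a player to choose his next observation time in the light of the past.

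**Lemma 2.** *For pure strategies $\gamma,\xi$, the equations $\alpha=\gamma[\beta]$, $\beta=\xi[\alpha]$ have exactly one solution. For mixed strategies, this solution is a Borel function of the two random parameters.*

*Proof.* Call $t$ solved if some pair satisfies the equations on $[0,t]$ and all such pairs agree there. Time $0$ is solved. If $(\alpha,\beta)$ solves $t$, inertia shows that $(\gamma[\beta],\xi[\alpha])$ solves all times in some interval $[t,t+\eta]$. If all times before $t$ are solved, so is $t$, by pasting. Hence every time is solved. The solution map has a Borel graph, so it is Borel [10, Theorem 14.12]. ∎

The upper and lower mixed values are

$$V^+=\inf_\gamma\sup_\xi\mathbb E J(\gamma,\xi),\qquad V^-=\sup_\xi\inf_\gamma\mathbb E J(\gamma,\xi),$$

with $\gamma,\xi$ mixed. By Fubini's theorem, the inner optimization can be restricted to pure strategies. Restricting both optimizations defines $V_p^\pm$, and

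$$V_p^-\le V^-\le V^+\le V_p^+ .$$

The game has a *mixed value* if $V^-=V^+$, and a *pure value* if $V_p^-=V_p^+$. A strategy $\gamma$ *guarantees* $c$ if $\sup_\xi\mathbb EJ(\gamma,\xi)\le c$, and similarly for $Y$.

After any history, a pure strategy induces a pure strategy from the current state. A player may therefore *restart*: he switches, with fresh randomness, to a member of a Borel family of strategies indexed by the current state. Its guarantee bounds the conditional expectation of the remaining cost. We restart only at times selected beforehand or at hitting times of closed sets, which preserves inertia. "By symmetry" will mean exchanging the players and changing the sign of $J$.

Here is an example in which randomization is needed. Take $\overline\Omega_X=\overline\Omega_Y=[-1,1]$, unit speeds, and

$$\ell=0,\qquad\psi_X=-1,\qquad\psi_Y=1,\qquad\psi_{XY}(x,y)=xy.$$

Start at the origin. If a pure strategy of $X$ begins with a run at full speed, $Y$ runs in the same direction. Otherwise $Y$ runs in either direction and leaves first. With the corresponding reply for $X$, this gives $V_p^\pm=\pm e^{-\lambda}$. On the other hand, running in a direction chosen by a fair coin guarantees $0$ to either player.

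## 3 Controllability

In Sections 3–5 and 8 we assume (H) and the following condition from [2].

*Assumption 1.* At every $x\in\partial\Omega_X$, some velocity $f(x,a)$ points strictly inward and some points strictly outward. The same holds for $g$ on $\partial\Omega_Y$.

In the next two lemmas the initial states range over a bounded set, on which the constants may depend. The first lemma is proved in Section 8.

**Lemma 3.** *Fix $T>0$. For small $h>0$ there is a Borel rule which, given $x\in\overline\Omega_X$, turns a control $\alpha$ into a control $\tilde\alpha$ such that:*

i) *$\tilde\alpha$ on $[0,t]$ depends only on $\alpha$ on $[0,t]$;*

ii) *the trajectory of $\tilde\alpha$ stays in $\overline\Omega_X$ on $[0,T]$;*

iii) *if the trajectory of $\alpha$ stays within distance $\kappa$ of $\overline\Omega_X$ on $[0,t]$, with $t\le T$, then $\{\alpha\ne\tilde\alpha\}\cap[0,t]$ has measure at most $C(\kappa+h)$.*

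**Lemma 4.** *Let $r>0$ be small, let $N\ge1$, and let $x\in\overline\Omega_X$ be within distance $r$ of $\partial\Omega_X$. Then $X$ has a mixed strategy, Borel in $x$, for which $\tau_X\le Cr$ and a tie has probability at most $1/N$ against every strategy of $Y$. The constant $C$ does not depend on $N$. For $N=1$ the strategy is pure.*

*Proof.* An outward control brings $X$ to the boundary in time $O(r)$. He then bounces: he uses an inward control for time $r/N$, and an outward control until he is back on the boundary. This produces deterministic contact times $t_1<\dots<t_N\le Cr$. He draws $k$ uniformly from $\{1,\dots,N\}$, and leaves at $t_k$ instead of bouncing.

Fix a pure strategy of $Y$, and consider the play in which $X$ always bounces. By inertia, a tie occurs for the draw $k$ only if $Y$ leaves at time $t_k$ in this reference play. That holds for at most one $k$. ∎

## 4 The upper and the lower mixed values

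**Theorem 5.** *Assume (H) and Assumption 1. Then*

$$0\le V^+-V^-\le G\quad\text{on }\overline\Omega_X\times\overline\Omega_Y .$$

*If $G=0$, the mixed value is continuous and does not depend on $\psi_{XY}$. If (2) holds, it is also a pure value.*

*Proof.* Suppose first that $G=0$. Extend $\psi_X,\psi_Y$ to bounded continuous functions on $\mathbb R^{n+m}$. Fix $(x,y)$ and $T$, and let $h=T/N\to0$. Up to time $T+1$, all trajectories below remain in a fixed ball.

1\) *Rounding controls.* As $\alpha$ varies, the functions

$$(x',y')\mapsto\int_0^h\big(f(x',\alpha(t)),\,\ell_1(x',y',\alpha(t))\big)\,dt$$

form a bounded equicontinuous family on that ball. Choose finitely many controls on $[0,h]$, called *letters*, which give an $h^2$-net of this family. Any control can then be rounded to a letter on each time step, by a Borel rule. Do the same for $Y$.

By Gronwall's lemma, each of the following operations changes the trajectories and the accumulated running cost by at most $C_0h$ on $[0,T]$:

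- rounding a control;
- delaying a control by $h$;
- moving the initial state by at most $h$.

For the delay, one shifts the time variable in the one term $\ell_1$ or $\ell_2$ that contains the delayed control.

2\) *A finite game.* Let $M$ bound $|f|$ and $|g|$, and put $\kappa=(C_0+M)h$. The finite game starts from $(x,y)$ and has rounds $k=0,\dots,N-1$. In each round $X$, and then $Y$, either stops or selects a letter.

A player may stop if his state at time $kh$ is within $\kappa$ of his boundary. He may select a letter if his resulting state is within $\kappa$ of his closed domain. Some move is always legal, since $\kappa\ge Mh$.

The payoff is the running cost up to the first stop, plus the discounted exit cost of the player who stopped. If nobody stops, it is the running cost up to $T$. By backward induction this game has a value $W_h$ and pure optimal strategies. It does not involve $\psi_{XY}$.

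3\) *Imitation.* Start the original game within distance $h$ of $(x,y)$. Player $X$ rounds the control of $Y$ and feeds the letters to his optimal strategy. These letters are legal as long as $Y$ has not left.

He uses a constant control on $[0,h]$, and executes his move of round $k$ from time $(k+1)h$. The resulting control is corrected by Lemma 3, which changes it on a set of measure $O(h)$. If his move is to stop, he is within $O(h)$ of the boundary and applies Lemma 4. This defines a mixed strategy.

Since $G=0$, we have $\psi_Y\le\psi_X+o(1)$ whenever both states are within $O(h)$ of their boundaries. There are three cases.

- Player $Y$ leaves during $[kh,(k+1)h)$, with $k<N$, before $X$ has begun his exit procedure. Complete round $k$ by letting $Y$ stop, which is legal. The finite game charges $\psi_Y$, or $\psi_X$ if $X$ stops in that round. In either event $J\le W_h+o(1)$.
- Player $X$ begins his exit procedure. The finite game charges $\psi_X$, so $J\le W_h+o(1)$ unless there is a tie. A tie has probability at most $1/N$.
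- Neither happens by time $T$. Then $J\le W_h+o(1)+M'e^{-\lambda T}$, where $M'$ depends only on $\lambda$ and the bounds of the costs.

The same construction works for $Y$, because at time $(k+1)h$ he knows the letter of $X$ in round $k$. Hence, within distance $h$ of $(x,y)$,

$$W_h-o(1)-M'e^{-\lambda T}\le V^-\le V^+\le W_h+o(1)+M'e^{-\lambda T}.$$

Letting $h\to0$ and then $T\to\infty$ proves equality, continuity and independence of $\psi_{XY}$. Under (2) a tie is harmless in the second case, so both players can use the pure version of Lemma 4.

4\) For general $G$, replace $\psi_X$ by $\psi_X+G$. The new game has a mixed value $V'$, and its cost lies between $J$ and $J+G$. Therefore $V^+\le V'\le V^-+G$. ∎

## 5 Games without a value

Fix the domains, the exit costs and $\lambda$ as in (H). Call $(A,B,f,g,\ell)$ *admissible* if (H) and Assumption 1 hold.

**Theorem 6.** *Let $n,m\ge2$, and suppose that $\psi_X(\bar P)<\psi_Y(\bar P)$ at some $\bar P=(\bar x,\bar y)\in\partial\Omega_X\times\partial\Omega_Y$. For every $\varepsilon>0$ there are admissible data, with $\ell$ independent of the controls, and an interior initial state at which*

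$$V^-\le\psi_X(\bar P)+\varepsilon,\qquad V^+\ge\psi_Y(\bar P)-\varepsilon .$$

*Consequently, for $n,m\ge2$, the supremum of $V^+-V^-$ over admissible data and initial states equals $G$.*

*Proof.* 1) *The dynamics.* Put

$$\rho(r)=1-r^2/20,\qquad R=\{p\in\mathbb R^2:|p_1|\le4,\ |p_2|\le\tfrac32\rho(p_1)\}.$$

Let $\Theta$ be a local $C^2$ diffeomorphism with $\Theta(0)=\bar x$, such that $\Theta(\zeta)\in\overline\Omega_X$ exactly when $\zeta_n\ge0$. For small $r_0>0$ define

$$\Phi(p)=\Theta\big(r_0(5+p_1)(\sin\vartheta,0,\dots,0,\cos\vartheta)\big),\qquad\vartheta=\frac{\pi p_2}{2\rho(p_1)} .$$

This embeds $R$ near $\bar x$, and $\Phi(p)\in\overline\Omega_X$ exactly when $|p_2|\le\rho(p_1)$.

Extend the two coordinate vector fields on $\Phi(R)$ to bounded Lipschitz fields $F_1,F_2$ on $\mathbb R^n$. Let $F_3$ be a bounded Lipschitz field which vanishes on $\Phi(R)$ and is transversal to $\partial\Omega_X$ at every boundary point outside $\Phi(R)$. It is obtained from any smooth transversal field by multiplying by a suitable nonnegative function. For small $\sigma>0$ set

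$$A=[-1,1]^3,\qquad f(x,a)=\sigma^{-1}\big(a_1F_1(x)+a_2F_2(x)+a_3F_3(x)\big).$$

Assumption 1 holds, since $F_2$ is transversal at the boundary points in $\Phi(R)$. Make the same construction near $\bar y$, with coordinates $q$.

Start from $p=q=0$, and measure time in units of $\sigma$. The discount rate becomes $\lambda\sigma$. Up to time $4$ or the end of the game,

$$p'=(a_1,a_2),\qquad q'=(b_1,b_2),$$

and the two domains are $\{|p_2|\le\rho(p_1)\}$ and $\{|q_2|\le\rho(q_1)\}$. Nobody can leave before time $1/2$.

2\) *The running cost.* Extend $p(x)$ and $q(y)$ to bounded Lipschitz functions. In the new time unit, let the running cost be $K\ell_0$, where

$$\ell_0=(1-\chi)\big(|p_1-q_1|-|p_2-q_2|\big)+\chi,\qquad\chi=\min\{1,(|q_1|-2)^+\}.$$

Here $K=16M_\psi$, and $M_\psi$ bounds the absolute values of the exit costs. Choose $r_0$ and $\sigma$ so small that $e^{-4\lambda\sigma}\ge1/2$, and that the discounted costs $\psi_X,\psi_Y$ paid before time $4$ are within $\varepsilon$ of $\psi_X(\bar P),\psi_Y(\bar P)$.

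3\) *Fast replies of $Y$.* For $\delta>0$ define a pure strategy $\xi^\delta$ as follows. Put $s=-1$ if $p_1(\delta)=\delta$, and $s=1$ otherwise. Player $Y$ moves according to

$$q_1(t)=s(t-2\delta)^+,\qquad q_2(t)=p_2\big((t-\delta)^+\big)$$

until time $3+2\delta$, and then stands still. We claim that every pure strategy $\gamma$ satisfies

$$\liminf_{\delta\to0}J(\gamma,\xi^\delta)\ge\psi_Y(\bar P)-\varepsilon.\tag{3}$$

By inertia, the path $p$ is independent of the opponent on some interval $[0,\eta]$, with $\eta\le1/2$. Let $\theta$ be the smallest positive number among $\eta\pm p_1(\eta)$. For $\delta<\eta$, the function $t-sp_1(t)$ is nondecreasing and positive at $t=\delta$. Therefore

$$sp_1(t)\le t-\theta\qquad\text{for }t\ge\eta,\tag{4}$$

and $\theta$ does not depend on $\delta$.

Up to time $3+2\delta$ we have $|p_2-q_2|\le\delta$, so $\ell_0\ge\chi-\delta$. Afterwards $\ell_0=1$. We distinguish three cases.

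3a) The game lasts until $3+2\delta$. Since $\int_0^{3+2\delta}\chi\,dt=1/2$, we get

$$J\ge K/4-M_\psi-O(\delta)\ge M_\psi-O(\delta).$$

3b) It ends earlier, with $Y$ leaving alone. Then $J\ge\psi_Y(\bar P)-\varepsilon-O(\delta)$.

3c) It ends earlier, with $\tau=\tau_X$. At that time

$$\rho(p_1)=|p_2|\le|q_2|+\delta\le\rho(q_1)+\delta .$$

Thus $p_1(\tau)^2\ge(\tau-2\delta)^2-20\delta$. Since $\tau\ge1/2$, this gives $|p_1(\tau)|\ge\tau-44\delta$.

When $44\delta<\theta$, inequality (4) forces $sp_1(\tau)\le-\tau+44\delta$. As $t+sp_1(t)$ is nondecreasing, it follows that

$$|p_1(t)-q_1(t)|\ge2t-46\delta\qquad\text{on }[0,\tau].$$

Integration over $[0,1/2]$ yields $J\ge K/8-M_\psi-O(\delta)=M_\psi-O(\delta)$.

This proves (3). Since $J$ is bounded, Fatou's lemma gives the same bound for the expected cost of every mixed strategy. Hence $V^+\ge\psi_Y(\bar P)-\varepsilon$.

4\) *Fast replies of $X$.* Now put $s=-1$ if $q_2(\delta)=\delta$, and $s=1$ otherwise. Let $X$ play

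$$p_2(t)=s(t-2\delta)^+,\qquad p_1(t)=q_1\big((t-\delta)^+\big).$$

The game ends by time $1+2\delta$, so $\chi=0$ and $\ell_0\le\delta-|p_2-q_2|$. If $X$ leaves alone, then $J\le\psi_X(\bar P)+\varepsilon+O(\delta)$. Otherwise, at time $\tau$,

$$|q_2|=\rho(q_1)\ge\rho(p_1)-\delta\ge|p_2|-\delta=\tau-3\delta .$$

For a fixed pure strategy of $Y$ and small $\delta$, the analogue of (4) gives $|p_2(t)-q_2(t)|\ge2t-5\delta$ on $[0,\tau]$. Hence $J\le-M_\psi+O(\delta)$. Fatou's lemma now gives $V^-\le\psi_X(\bar P)+\varepsilon$.

The last assertion follows by combining these bounds with Theorem 5. ∎

**Corollary 7.** *Let $n,m\ge2$.*

i) *All admissible games have a mixed value at every initial state if and only if $\psi_Y\le\psi_X$ on $\partial\Omega_X\times\partial\Omega_Y$.*

ii) *All admissible games have a pure value at every initial state if and only if (2) holds.*

*Proof.* By Theorems 5 and 6, it only remains to prove necessity in ii) when $G=0$. By symmetry, suppose that $\psi_X<\psi_{XY}$ at $\bar P=(\bar x,\bar y)$.

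Take $A=B=[-1,1]$, $f=aF_X(x)$ and $g=bF_Y(y)$, with bounded Lipschitz fields transversal to the boundaries. Let $\ell$ be a large constant. Lemma 4 and $G=0$ give $V_p^-(\bar P)\le V^+(\bar P)\le\psi_X(\bar P)$.

Given a pure strategy of $X$, let $t$ be his exit time when $Y$ stands still. Let $Y$ stand still until $t$ and then leave. By inertia the outcome is a tie at $t$, unless $t=\infty$. For small $t$ the discounted exit cost is close to $\psi_{XY}(\bar P)$, and otherwise the running cost is large. So $V_p^+(\bar P)>\psi_X(\bar P)$ when the constant $\ell$ is large enough. ∎

**Remark 8.** The failure occurs in a very simple symmetric game. Take two unit discs in $\mathbb R^2$, with $X'=a$, $Y'=b$ and $a,b\in[-1,1]^2$. Let

$$\psi_X=-1,\quad\psi_{XY}=0,\quad\psi_Y=1,\qquad\ell=4e^\lambda\big(|x_1-y_1|-|x_2-y_2|\big).$$

Start at the origin and use the reply of step 3). The game ends at a time between $1/\sqrt2$ and $1+2\delta$. If $\tau=\tau_X$, then $X_1(\tau)^2\ge Y_1(\tau)^2-2\delta$, and the argument of 3c) gives a running cost of at least $2-O(\delta)$. Thus $V^+\ge e^{-\lambda}$ and, by symmetry, $V^-\le-e^{-\lambda}$.

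All the replies in Theorem 6 and in this example have a fixed delay. The gap therefore persists if both players are restricted to mixtures of strategies with fixed delays.

## 6 Networks: away from the tie set

**Theorem 9.** *Under (N), the game has a mixed value at every initial state.*

The proof occupies this section and the next one. We first reduce to compact trees.

Lift each graph to its universal cover. Paths and strategies lift uniquely once the initial points are lifted. Replace each cover by the closed ball of radius $T$ about the initial point, which is a compact tree. This does not change the plays before time $T$. A strategy of either game can be used in the other until $T$, so $V^\pm$ change by $O(e^{-\lambda T})$. It therefore suffices to treat **compact trees**, as we do from now on.

For exits $e\in\partial\Omega_X$ and $e'\in\partial\Omega_Y$, put

$$\phi_{ee'}(x,y)=d(x,e)-d(y,e').$$

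This is negative when $X$ leads in the race to $(e,e')$. The *tie set* $\Sigma$ is the union of the zero sets of these functions. It is a finite union of points and diagonal segments. Each of its slices with $x$ fixed or $y$ fixed is finite.

Near a point $P^0=(x^0,y^0)$, both trees are stars. Index their branches by $i$ and $j$, not counting the outside half-lines. Write $|x|=d(x,x^0)$ and $|y|=d(y,y^0)$. Define the *sectors* and *rays* at $P^0$ by

$$\mathcal E_i=\{x\text{ on branch }i,\ |x|>|y|\},\qquad\mathcal N_j=\{y\text{ on branch }j,\ |y|>|x|\},$$

$$\mathcal D_{ij}=\{x\text{ on branch }i,\ y\text{ on branch }j,\ |x|=|y|>0\}.$$

On each pair of branches, $\phi_{ee'}=\phi_{ee'}(P^0)\pm|x|\pm|y|$. We always work so close to $P^0$ that the functions which are nonzero at $P^0$ have no zeros. Then every $\phi_{ee'}$ has a constant nonzero sign on each sector. Each ray either lies in $\Sigma$ or avoids it.

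To *run* means to follow a geodesic at speed one.

We shall use semicontinuous guarantees, a device borrowed from the stochastic Perron method [14]. Let $u(P)$ be the infimum of the numbers $c$ such that some Borel family of mixed strategies of $X$ guarantees $c$ from every point of a neighbourhood of $P$. Define $v(P)$ symmetrically for $Y$. Then $u$ is upper semicontinuous, $v$ is lower semicontinuous, and

$$v\le V^-\le V^+\le u .$$

For each rational $c$, countably many such neighbourhoods cover $\{u<c\}$. Hence, for every $\varepsilon>0$, a single Borel family guarantees $u+\varepsilon$ at all points. So $X$ may restart with guarantee $u$, and $Y$ with guarantee $v$, up to an arbitrarily small error which we omit.

**Lemma 10.** *The following statements and their symmetric versions hold.*

i) *Let $F\subset\overline\Omega_Y$ be finite. Suppose that $X$ stands still until a time $t$ drawn uniformly from an interval, and then plays arbitrarily. Against any strategy of $Y$, almost surely $\tau_Y\ne t$, and*

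$$Y(t)\in F\quad\Longrightarrow\quad d(Y(t+r),Y(t))<r\ \text{ for all }r>0 .$$

ii) *Let $\Sigma'$ be the tie set of any finite family of pairs of points, not necessarily exits. Then*

$$u(P)\le\limsup_{R\to P,\ R\notin\Sigma'}u(R).$$

iii) *Call $P^0$ a race corner if $x^0,y^0$ are exits and $\psi_X(P^0)<\psi_Y(P^0)$. At a race corner, $u(P^0)\le\psi_Y(P^0)$. At any other point where $x^0$ is an exit, $u(P^0)\le\psi_X(P^0)$.*

*Proof.* i) Fix a pure strategy of $Y$, and let $\hat Y$ be his path when $X$ never moves. By inertia, $Y=\hat Y$ until slightly after $t$. So $\tau_Y=t$ for at most one $t$. If the implication fails, then $\hat Y$ lies in $F$ at time $t$ and outside $F$ on some interval $(t,t+\eta)$. There are only countably many such $t$.

ii) From a point near $P$, let $X$ wait for a small uniformly distributed time. If the state is then outside $\Sigma'$, he restarts. Otherwise $Y$ is in a finite slice of $\Sigma'$, and $X$ runs briefly along some branch before restarting. By i), he almost surely restarts in a sector, and hence outside $\Sigma'$ if the run is short enough.

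Player $Y$ can leave in the meantime only if the second coordinate $y$ of $P$ is an exit. The cost is then close to $\psi_Y(P)$. This does not exceed the stated upper limit, because $u(x',y)\ge\psi_Y(x',y)$ whenever $x'$ is not an exit.

iii) From a point near $P^0$, let $X$ go to $x^0$, wait for a small uniformly distributed time, and leave. By i), a tie has probability zero. ∎

For $P,Q\notin\Sigma$, write $P\preceq Q$ if no pair of exits satisfies $\phi_{ee'}(P)>0>\phi_{ee'}(Q)$. Thus $X$ leads at $P$ in every race in which he leads at $Q$.

**Proposition 11.** *On compact trees,*

$$\mu:=\lim_{r\downarrow0}\ \sup\{u(P)-v(Q):P\preceq Q,\ d(P,Q)\le r\}\le0 .$$

*Proof.* 1) Suppose that $\mu>0$. By compactness there are $P_k\preceq Q_k$, both tending to a point $P^0$, such that

$$u(P_k)\to u_0,\qquad v(Q_k)\to v_0,\qquad u_0-v_0=\mu .$$

Apply Lemma 10 ii) to the pairs of exits together with $(x^0,y^0)$. It allows us to move $P_k$ and $Q_k$ slightly so that they lie in sectors at $P^0$. Passing to a subsequence, we may assume that these sectors do not depend on $k$.

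2\) *Exits.* Suppose that $P^0$ is a race corner. Lemma 10 iii) gives $\psi_X(P^0)\le v_0$ and $u_0\le\psi_Y(P^0)$.

If $Y$ leads the race to $(x^0,y^0)$ at $Q_k$, he runs and leaves first, so $v_0\ge\psi_Y(P^0)$. Otherwise $X$ leads at $P_k$, and $u_0\le\psi_X(P^0)$. Both cases contradict $\mu>0$.

So $P^0$ is not a race corner, and Lemma 10 iii) gives

$$u_0\le\psi_X(P^0)\ \text{ if }x^0\text{ is an exit},\qquad\psi_Y(P^0)\le v_0\ \text{ if }y^0\text{ is an exit}.\tag{5}$$

3\) *Localization.* Either $v_0<\ell(P^0)/\lambda$ or $u_0>\ell(P^0)/\lambda$. By symmetry assume the first, which says that waiting suits $Y$. Choose $h>0$ so small that, on $\{|x|,|y|\le2h\}$,

$$v_0<s_-\le\ell/\lambda\le s_+,\qquad s_+-s_-<\mu,$$

for some constants $s_\pm$. By (5), we can also require that any play in this region which ends before time $2h$, by the exit of $Y$ alone, costs at most $v_0+\mu/2$.

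Define $c<v_0$ by

$$s_-+e^{-\lambda h}(c-s_-)=v_0.\tag{6}$$

Let $z_i$ and $w_j$ be the points of branches $i$ and $j$ with $|z_i|=|w_j|=h$. We use the following terms.

- The branch $i$ is *good* if $\limsup v(x,y)\le c$ as $x\to z_i$ with $(x,y)\in\mathcal E_i$.
- The pair $(i,j)$ is *good* if $i$ is good and $\limsup v(R)\le c$ as $R\to(z_i,w_j)$ in $\mathcal N_j$.
- Player $Y$ is *ahead on* $(i,j)$ at $(x,y)$ if $d(y,w_j)<d(x,z_i)$.

At $P_k$ and $Q_k$ the two distances in the last definition are never equal, since $|x|\ne|y|$ there.

4\) *Shadowing.* We claim that at least one of the following holds.

(A) Some $i$ is good, and $(i,j)$ is good whenever $Y$ is ahead on $(i,j)$ at $Q_k$.

(B) For every $j$ there is $i(j)$ such that $(i(j),j)$ is good.

Suppose that both fail. Then there are a branch $j$ and a number $\kappa\in(0,s_--c)$ such that every branch $i$ has *targets* $(x_i,y_i)$, with $v(x_i,y_i)>c+\kappa$, of one of two kinds:

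- targets in $\mathcal E_i$, with $x_i$ arbitrarily close to $z_i$;
- targets in $\mathcal N_j$, arbitrarily close to $(z_i,w_j)$.

Indeed, if $Q_k\in\mathcal N_{j_0}$, then $Y$ is ahead exactly on the pairs $(i,j_0)$. The failure of (A) gives the targets, with $j=j_0$.

If $Q_k\in\mathcal E_{i_0}$, the failure of (B) gives the targets. In this case $Y$ is ahead on no pair $(i_0,j')$, so the failure of (A) shows that $i_0$ has targets of the first kind.

Select one target for each $i$, of the first kind whenever possible. Take $|x_i|$ so close to $h$ that, by (6),

$$s_-+e^{-\lambda|x_i|}(c+\kappa-s_-)\ge v_0+\tfrac12\kappa e^{-\lambda h}.\tag{7}$$

Write $Q_k=(x,y)$ and $\theta=\big||x|-|y|\big|>0$. Targets of the first kind are fixed independently of $k$. Those of the second kind are chosen with $|y_i|-|x_i|\le\theta$.

If $Q_k\in\mathcal N_j$, put $\hat y=y$. Otherwise let $\hat y$ be the point of branch $j$ with $|\hat y|=\theta$. Prescribe

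$$\Xi(x)=y,\qquad\Xi(x^0)=\hat y,\qquad\Xi(x_i)=y_i .$$

For large $k$, these values do not increase the distance between consecutive marked points of the star. Indeed, $d(y,\hat y)\le|x|$. Targets of the first kind have a fixed positive slack $|x_i|-|y_i|$. For targets of the second kind, the required inequality follows from $|y_i|-|x_i|\le\theta$.

Interpolation along geodesics now gives a 1-Lipschitz map $\Xi$ from the star with endpoints $x_i$ into $\{|y|\le2h\}$.

From any state within $\delta$ of $Q_k$ in each coordinate, $Y$ can reach $\Xi(X(0))$ by time $2\delta$. He then plays

$$Y(t)=\Xi(X(t-2\delta)),$$

and restarts when $X$ first hits one of the points $x_i$. Since $v$ is lower semicontinuous, for small $\delta$ he restarts where $v>c+\kappa$. This happens no earlier than time $|x_i|-o(1)$.

By (7), the expected cost is then at least $v_0+\frac12\kappa e^{-\lambda h}-o(1)$. If $X$ leaves first, (5) gives a cost of at least $\min\{s_-,u_0\}-o(1)$. If neither event occurs, the cost is at least $s_-$. Hence $\liminf v(Q_k)>v_0$, a contradiction. The claim is proved.

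5\) *Bounds for $u$.* Since $R\preceq R$, we have $u\le v+\mu$ outside $\Sigma$. Together with Lemma 10 ii), this gives

$$u(z_i,y)\le c+\mu\quad\text{if }i\text{ is good and }|y|<h,\tag{8}$$

$$u(z_i,w_j)\le c+\mu\quad\text{if }(i,j)\text{ is good}.\tag{9}$$

In case (A), the inequality in (9) also holds whenever $Y$ is ahead on $(i,j)$ at $P_k$. This needs proof only if he is not ahead at $Q_k$.

In that situation, no $\phi_{ee'}$ equals $|y|-|x|$ on the pair of branches $(i,j)$. For such a function, $e$ would lie beyond $z_i$ and $e'$ beyond $w_j$. It would equal $d(x,z_i)-d(y,w_j)$ near $P^0$, which contradicts $P_k\preceq Q_k$.

Only a function of this form can be positive on $\mathcal N_j$ and negative on $\mathcal E_i$. Hence $R'\preceq R$ for $R'\in\mathcal N_j$ and $R\in\mathcal E_i$. As $i$ is good, the definition of $\mu$ bounds the upper limit of $u$ at $(z_i,w_j)$ by $c+\mu$, from both sectors. Lemma 10 ii) gives the inequality.

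6\) *Running.* Start from a state sufficiently near $P_k$, in the same sector.

In case (A), let $X$ run to $z_i$ and restart. On his arrival, either $|Y|<h$, or $Y$ is within $o(1)$ of some $w_j$ such that he was ahead on $(i,j)$ at $P_k$.

In case (B), let $X$ go to $x^0$ and wait for a time uniform on $[0,1/k]$.

- If $Y$ is then on branch $j$, player $X$ runs to $z_{i(j)}$ and restarts. On his arrival, either $|Y|<h$, or $Y$ is within $o(1)$ of $w_j$.
- If $Y$ is then at $y^0$, player $X$ runs to $z_i$ for any good $i$ and restarts. By Lemma 10 i), almost surely $|Y|<h$ on his arrival.

By step 5) and upper semicontinuity, in all cases $X$ restarts at time $h+o(1)$ with $u\le c+\mu+o(1)$, unless $Y$ has left. Therefore

$$u_0\le\max\big\{v_0+\mu/2,\ s_++e^{-\lambda h}(c+\mu-s_+)\big\}.$$

By (6), the second entry equals

$$v_0+(1-e^{-\lambda h})(s_+-s_-)+e^{-\lambda h}\mu<v_0+\mu .$$

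This contradicts $u_0=v_0+\mu$. ∎

## 7 Networks: on the tie set

Proposition 11 shows that $u=v=V^+=V^-$ outside $\Sigma$. Denote this function by $V$. Call a *cell* the set of points outside $\Sigma$ with a given pattern of signs of the $\phi_{ee'}$. The proposition also shows that $V$ is uniformly continuous on each of the finitely many cells.

Consequently, at each point $P^0$ the function $V$ has limits $E_i$ in $\mathcal E_i$ and $N_j$ in $\mathcal N_j$. If $\mathcal D_{ij}$ avoids $\Sigma$, then $E_i=N_j$. Unless $P^0$ is a race corner, Lemma 10 iii) and semicontinuity give

$$\psi_Y(P^0)\le E_i,N_j\ \text{ if }y^0\text{ is an exit},\qquad E_i,N_j\le\psi_X(P^0)\ \text{ if }x^0\text{ is an exit}.\tag{10}$$

**Lemma 12.** *If $P^0$ is not a race corner, then $\min_iE_i\le\max_jN_j$.*

*Proof.* Suppose otherwise, and put $s=\ell(P^0)/\lambda$. Either $s>\max_jN_j$ or $s<\min_iE_i$. By symmetry assume the first.

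Fix a small $r>0$. From a point of $\mathcal N_j$ much closer than $r$ to $P^0$, let $Y$ go to $y^0$, wait until $|X|=r$, and restart. He restarts in some $\mathcal E_i$, unless $X$ leaves or never reaches that distance. Using (10) and letting $r\to0$, we get $N_j\ge\min\{s,\min_iE_i\}$. This is a contradiction. ∎

Write $\operatorname{med}$ for the median of three numbers. Write $\operatorname{val}$ for the mixed value of a matrix game in which the row player minimizes. The next lemma allows a player to concede every entry with $E_i>N_j$ to his opponent.

**Lemma 13.** *Suppose that $\min_iE_i\le\max_jN_j$, and that each $Z_{ij}$ lies between $E_i$ and $N_j$, in either order. Then the three matrices*

$$Z_{ij},\qquad Z^+_{ij}=\max\{E_i,Z_{ij}\},\qquad Z^-_{ij}=\min\{N_j,Z_{ij}\}$$

*have the same value.*

*Proof.* By symmetry it suffices to show that $c>\operatorname{val}Z$ implies $c\ge\operatorname{val}Z^+$. Put

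$$I=\{i:E_i<c\},\qquad L=\{j:N_j\ge c\}.$$

We have $Z_{ij}\ge c$ for $i\notin I$ and $j\in L$. We have $Z^+_{ij}<c$ for $i\in I$ and $j\notin L$. On $I\times L$, the matrices $Z$ and $Z^+$ coincide.

If $I$ were empty, the hypothesis would give a column in $L$, and that column would guarantee $c$ in $Z$. So $I$ is nonempty. If $L$ is empty, any row in $I$ proves the assertion.

Otherwise the submatrix on $I\times L$ has value less than $c$. If it did not, an optimal mixture of its columns would guarantee $c$ against all rows of $Z$. An optimal mixture of its rows therefore guarantees $c$ against every column of $Z^+$. ∎

*Proof of Theorem 9.* It remains to consider an initial state in $\Sigma$.

1\) *A finite stochastic game.* Fix $h>0$. Choose a finite set $\mathcal V\subset\Sigma$ of *nodes* which contains:

- the initial state;
- all crossings of segments of $\Sigma$;
- all points of $\Sigma$ with a coordinate at a vertex of its tree.

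Add further nodes, so that $\Sigma\setminus\mathcal V$ consists of open segments that are traversed in time at most $h$ when both players run.

Let $P$ be a node. A ray $\mathcal D_{ij}\subset\Sigma$ at $P$ leads to a next node $P_{ij}$, in a time $h_{ij}\le h$. For $W:\mathcal V\to\mathbb R$, put

$$C_{ij}=\int_0^{h_{ij}}e^{-\lambda t}\ell\,dt+e^{-\lambda h_{ij}}W(P_{ij}),\qquad Z_{ij}=\operatorname{med}(E_i,N_j,C_{ij}),$$

where the integral is taken along the segment. For the other rays put $Z_{ij}=E_i=N_j$. Consider the equations

$$W(P)=\begin{cases}\operatorname{med}\big(\psi_X(P),\psi_{XY}(P),\psi_Y(P)\big)&\text{if }P\text{ is a race corner},\\ \operatorname{val}Z&\text{otherwise}.\end{cases}$$

Let $\varrho<1$ bound the finitely many factors $e^{-\lambda h_{ij}}$. The right side is a $\varrho$-contraction in the maximum norm, so there is a unique solution $W$.

Put $\Delta=\max_{\mathcal V}(V^+-W)^+$. We shall show that

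$$\Delta\le\max\{\varepsilon(h),\varrho\Delta\},\tag{11}$$

where $\varepsilon(h)\to0$. This error accounts for running costs and discounting over a time at most $h$, and for the moduli of continuity of the exit costs and of $V$ on the cells. It is uniform over the nodes.

2\) *Race corners.* By leaving at once, $X$ guarantees $\max\{\psi_X,\psi_{XY}\}$. By Lemma 10 iii), we also have $V^+\le\psi_Y$. The smaller of these two numbers is $W(P)$.

3\) *Other nodes.* Player $X$ draws a branch $i$ from an optimal mixture for $Z^+$, and runs along it. At a small time $t_1$ he observes the state, which is in $\mathcal E_i$ or on some ray $\mathcal D_{ij}$.

3a) If the state is in $\mathcal E_i$, he restarts. The expected cost is at most $E_i+\varepsilon(h)$. By (10), the same bound holds if $Y$ has already left.

3b) Suppose that the state is on $\mathcal D_{ij}$, and that this ray avoids $\Sigma$ or $C_{ij}\ge N_j$. He again restarts. By Lemma 10 ii), the expected cost is at most

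$$\max\{E_i,N_j\}+\varepsilon(h)=Z^+_{ij}+\varepsilon(h).$$

3c) In the remaining case $Z^+_{ij}=\max\{E_i,C_{ij}\}$, and $X$ keeps running. Near each point of the open segment, $\Sigma$ consists of that segment alone. He can therefore choose observation times $t_k\uparrow h_{ij}$ so close together that any failure of $Y$ to keep running is detected while the state is in the cell containing $\mathcal E_i$. He then restarts, with expected cost at most $E_i+\varepsilon(h)$.

If no failure is detected, the state reaches $P_{ij}$. There he restarts with a nearly optimal strategy for $V^+(P_{ij})$. The expected cost is at most $C_{ij}+\varrho\Delta$. Inertia holds at each time $t_k$ and at $h_{ij}$.

4\) Fix a pure strategy of $Y$. By inertia, his path on some initial interval does not depend on the draw $i$. If this path begins with a run along a branch, call that branch $j$. Otherwise choose $j$ arbitrarily, since only case 3a) can occur.

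For every draw $i$, step 3) bounds the expected cost by

$$Z^+_{ij}+\max\{\varepsilon(h),\varrho\Delta\},$$

with the same $j$ for all $i$. By Lemmas 12 and 13, $\operatorname{val}Z^+=W(P)$. Averaging over $i$ proves (11).

Thus $V^+\le W+\varepsilon(h)$ on $\mathcal V$. The symmetric argument, with $Z^-$, gives $V^-\ge W-\varepsilon(h)$. Letting $h\to0$ concludes the proof. ∎

**Remark 14.** The tie cost is not used in the proof of Proposition 11. That proposition therefore remains true when $u$ and $v$ are computed with different tie costs. On compact trees, it follows that $\psi_{XY}$ does not affect the value outside $\Sigma$. On $\Sigma$ it can, as the formula at a race corner shows.

## 8 On constrained controls

*Proof of Lemma 3.* We use an inward control near the boundary, as in Soner [15]. It is substituted only for controls that are not already sufficiently inward, so that each substitution produces a definite gain.

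Let $D$ be a $C^2$ function with $\Omega_X=\{D>0\}$, $\partial\Omega_X=\{D=0\}$, and $\nabla D\ne0$ on the boundary. Put

$$N(x,a)=\nabla D(x)\cdot f(x,a).$$

On a ball containing all trajectories up to time $T$, let $M_1$ bound $|N|$. By Assumption 1 and compactness, there are $\nu>0$ and a finite-valued Borel map $a^*$ such that $N(x,a^*(x))\ge\nu$ near the boundary.

Denote by $X$ and $\tilde X$ the trajectories of $\alpha$ and $\tilde\alpha$, and put $x_k=\tilde X(kh)$. On $[kh,(k+1)h)$ define

$$\tilde\alpha(t)=\begin{cases}a^*(x_k)&\text{if }D(x_k)\le M_1h\text{ and }N(x_k,\alpha(t))<\nu/2,\\ \alpha(t)&\text{otherwise}.\end{cases}$$

This rule is Borel and satisfies i). If $D(x_k)>M_1h$, the boundary cannot be reached during the step. Otherwise $D(\tilde X)$ increases during the step, provided $h$ is small. This proves ii).

Let $r(t)$ be the measure of the set of substitution times in $[0,t]$. Gronwall's lemma gives $|\tilde X(t)-X(t)|\le Cr(t)$. At substitution times, for small $h$,

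$$N(\tilde X,\tilde\alpha)-N(\tilde X,\alpha)\ge\nu/4 .$$

Since $N$ is Lipschitz in the state, it follows that

$$D(\tilde X(t))-D(X(t))\ge\frac\nu4r(t)-C\int_0^tr(s)\,ds .$$

Under the hypothesis of iii), the left side is at most $2M_1h+C\kappa$ at every substitution time. Hence, at those times,

$$r(t)\le C(h+\kappa)+C\int_0^tr(s)\,ds .$$

The function $r$ is continuous and grows only through substitutions, so this inequality holds throughout the interval. Gronwall's lemma gives iii). ∎
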